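\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1}\par\nobreak\smallskip}
\newcommand{\real}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm i}

\title{Sharp Incremental Gain Bounds and Fast-Sampling Limits of\\ Discrete-Time Projected Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
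Bertollo, van den Eijnden and Heemels showed that a contracting discrete-time controller remains incrementally stable when its state is projected on a sufficiently regular error-dependent convex set. Their gain bound grows like $1/(1-\alpha)$ with the contraction factor $\alpha$, so it certifies only loop gains of the order of the sampling period $T$. This paper determines how far that bound can be improved. When the nominal dynamics and the projection are uniformly Lipschitz in the error, we find the optimal gain, to which the projection contributes only a term of order $1/\sqrt{1-\alpha^2}$. A planar loop with a sinusoidal input shows that the resulting small-gain threshold is exact. We then consider a leaky integrator with two or more channels, projected on the multivariable sector $[k_1,k_2]$ with $k_1\le0<k_2$. For \emph{every} nonzero, stable, strictly proper, square linear plant, the incremental gain margin of the sampled loop has exact order $\sqrt T$. In particular, however weak the plant is, at every sufficiently fast sampling rate some periodic input has an unstable periodic response. For invertible plants and a family of constraints with general convex shapes, the margin stays away from zero exactly when the shape is a polytope, and we find its order for every planar shape. With one channel the margin does not vanish, yet the common quadratic LMI test fails under fast sampling for every such plant.
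\end{abstract}

\section{Introduction}

A projection-based controller runs a nominal update and then projects its state on a set that depends on the current error. The best-known instance is the hybrid integrator-gain system (HIGS), which keeps its input-output pair in a sector \cite{Deenen,Sharif}. A frequency response can be assigned to such a loop if each input has a unique, stable steady state, which is the property called convergence \cite{Pavlov}. Since these controllers are implemented digitally, one would like guarantees of convergence that remain useful when the sampling period $T$ is small.

Bertollo, van den Eijnden and Heemels \cite{BEH} give two ways to prove incremental input-to-state stability ($\delta$ISS), and hence convergence, in discrete time. The first combines an incremental gain of the projected controller with a small-gain theorem. If the nominal update has contraction factor $\alpha$, and the update and the projection have Lipschitz constants $\sigma$ and $L$ with respect to the error, their argument gives the gain $(\sigma+L)/(1-\alpha)$. For a discretized controller, $1-\alpha$ is of order $T$, and so is the certified loop gain. The second way is a common quadratic Lyapunov function, which for a linear plant and a first-order projection element (FOPE) amounts to three linear matrix inequalities (LMIs). In continuous time, scalar hybrid integrators satisfy an incremental small-gain theorem \cite{Eijnden}, so one might expect the dependence on $T$ to be an artifact of the proof. We show that, in general, exactly half of the exponent can be removed.

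The closest mathematical work concerns sweeping processes and play operators. Their dependence on the moving set in the supremum norm is Lipschitz for polyhedra with fixed normals \cite{DI,KV}, whereas for a ball it is only H\"older with exponent $1/2$, see \cite{Moreau,Krejci}. The underlying geometry of successive projections on inconsistent affine constraints is studied in \cite{ADW,Meshulam,BT}, and we use it too. These are open-loop results. They do not give the optimal gain of a contracting controller, and a large gain does not by itself destabilize a given low-pass plant.

We make three contributions. First, when the Lipschitz bound on the projection holds for all projected points, we prove that the optimal gain is
\begin{equation}\label{eq:gstar}
\gamma_\star:=\frac{\alpha\sigma+\sqrt{\sigma^2+(1-\alpha^2)L^2}}{1-\alpha^2}
\le\frac{\sigma}{1-\alpha}+\frac{L}{\sqrt{1-\alpha^2}},
\end{equation}
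and that the small-gain threshold $1/\gamma_\star$ is exact. Second, and this is the main result, the remaining square root is present for every plant. A leaky FOPE with two or more channels, projected on a multivariable sector with $k_1\le0<k_2$, has an incremental gain margin of exact order $\sqrt T$ with each nonzero, stable, strictly proper, square linear plant. Its non-incremental margin, in contrast, is bounded away from zero. For invertible plants, we also relate the margin to the shape of the constraint set. Third, for the scalar FOPE, whose margin does not vanish, the LMIs of \cite{BEH} certify loop gains of order at most $\sqrt T$, again for every such plant.

Section~\ref{sec:prelim} fixes the stability notions and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:gain}, \ref{sec:margin} and \ref{sec:lmi} contain the three contributions. The longer proofs are in the appendices.

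\medskip\noindent
{\bf Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\ball$ for the closed unit ball, and $\|v\|_\infty:=\sup_j|v(j)|$. The Euclidean projection on a nonempty closed convex set $X$ is $\Pi_X$. Both $\Pi_X$ and $\mathrm{Id}-\Pi_X$ are non-expansive. As in \cite{BEH}, $z$ and $z^-$ stand for $z(j)$ and $z(j-1)$, and $\delta z:=z_1-z_2$.

\section{Preliminaries: Incremental stability and unstable steady states}\label{sec:prelim}

Consider a system
\begin{equation}\label{eq:sys}
x=F(x^-,w^-).
\end{equation}

\begin{definition}
System \eqref{eq:sys} is \emph{$\delta$ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that any two solutions with bounded inputs satisfy
$|\delta x(j)|\le\beta(|\delta x(0)|,j)+\gamma(\|\delta w\|_\infty)$ for all $j\ge0$. It has \emph{linear gain} $\bar\gamma$ if one can take $\gamma(s)=\bar\gamma s$.
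\end{definition}

\begin{definition}
System \eqref{eq:sys} is \emph{uniformly globally convergent} if each bounded input on $\mathbb Z$ has exactly one bounded solution $\bar x$ on $\mathbb Z$, and there is $\beta\in\mathcal{KL}$ such that all solutions with that input satisfy $|x(j)-\bar x(j)|\le\beta(|x(0)-\bar x(0)|,j)$ for $j\ge0$.
\end{definition}

Our negative results establish the following property, which excludes both of these.

\begin{definition}
An \emph{unstable steady state} of \eqref{eq:sys} is a bounded solution $\bar x$ on $\mathbb Z$, with a bounded input, that is Lyapunov unstable. That is, for some $c>0$, there are solutions with the same input and with $x(0)$ arbitrarily close to $\bar x(0)$ such that $\sup_{j\ge0}|x(j)-\bar x(j)|\ge c$. It is \emph{periodic} (\emph{sinusoidal}) if both $\bar x$ and the input are.
\end{definition}

We detect instability through a standard form of Lyapunov's indirect method, proved in Appendix~\ref{app:tech} for completeness.

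\begin{lemma}\label{lem:unstable}
For each real matrix $\Phi$ with spectral radius greater than one there is $\chi>0$ with the following property. If $|\mathcal P(\xi)-\Phi\xi|\le\chi|\xi|$ on some neighborhood of $0$, then $0$ is an unstable fixed point of the map $\mathcal P$.
\end{lemma}

Our positive results use the following special case of the incremental small-gain theorem.

\begin{prop}[{\cite[Theorem 4.4 and Remark 4.5]{BEH}}]\label{prop:sg}
Consider the plant $x_p=A_px_p^-+B_pu^-+D_pw^-$, $e=C_px_p$, with $A_p$ Schur, and let $\gamma_p:=\sum_{j\ge0}|C_pA_p^jB_p|$. If a projected controller with input $e$ and state $u$ is $\delta$ISS with linear gain $\gamma_c$, and $\gamma_p\gamma_c<1$, then the closed loop is $\delta$ISS.
\end{prop}

\section{Projected controllers and problem formulation}\label{sec:problem}

\subsection{Projected controllers}

In \cite{BEH}, contraction and projection refer to the same quadratic norm. We choose coordinates in which this norm is Euclidean and take the controller state as its output, so that
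\begin{equation}\label{eq:ctrl}
u=\Pi_{\cS(e)}\big(f_c(u^-,e)\big).
\end{equation}

\begin{assumption}\label{ass}
The sets $\cS(e)$ are nonempty, closed and convex. There are $\alpha\in(0,1)$, $\sigma\ge0$ and $L>0$ such that, for all $u_1,u_2,e_1,e_2$ and all $v$,
\begin{align}
|f_c(u_1,e_1)-f_c(u_2,e_2)|&\le\alpha|\delta u|+\sigma|\delta e|,\label{eq:fc}\\
|\Pi_{\cS(e_1)}(v)-\Pi_{\cS(e_2)}(v)|&\le L|\delta e|.\label{eq:L}
\end{align}
\end{assumption}

These are the hypotheses of \cite[Theorem 4.2]{BEH} with linear moduli, except that \cite{BEH} imposes \eqref{eq:L} only at certain values $v$ of $f_c$. Remark~\ref{rem:weak} shows that this difference matters. Condition \eqref{eq:L} holds for the first two classes of sets in \cite[Lemma 3.6]{BEH}. For translations $\cS(e)=\cS_0+g(e)$, it holds with the Lipschitz constant of $g$, because $\Pi_{\cS(e)}(v)=v-(\mathrm{Id}-\Pi_{\cS_0})(v-g(e))$. For polyhedra $\{u:Hu\le g(e)\}$ with $g$ Lipschitz, it holds because the projection is continuous and piecewise linear in $(v,g)$.

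\begin{example}[Vector FOPEs]
Fix $\mu\ge0$, $\omega>0$, $0<r\le R$ and $-r<k\le r$. A \emph{shape} is a compact convex set $K\subset\real^m$ with $r\ball\subset K\subset R\ball$. For a sampling period $0<T\le1/(1+\mu)$, the vector FOPE with shape $K$ has $u,e\in\real^m$ and
\begin{equation}\label{eq:fope}
u=\Pi_{\cS(e)}(au^-+be),\qquad \cS(e):=ke+|e|K,\qquad a:=1-\mu T,\quad b:=\omega T.
\end{equation}
Put $k_1:=k-r\le0$ and $k_2:=k+r>0$. The ball $K=r\ball$ gives
\begin{equation}\label{eq:sector}
\cS(e)=\{u:(u-k_1e)^\top(u-k_2e)\le0\},
\end{equation}
which is the usual multivariable sector $[k_1,k_2]$. For $m=1$, this is the FOPE of \cite{BEH}. The choice $\mu=0$, $k_1=0$ gives the discrete-time HIGS for $m=1$, and its rotation-invariant version for $m\ge2$.
\end{example}

\begin{lemma}\label{lem:L}
The sets in \eqref{eq:fope} satisfy \eqref{eq:L} with $L:=|k|+R$.
\end{lemma}

The proof is in Appendix~\ref{app:tech}. For $\mu>0$, Assumption~\ref{ass} therefore holds with $\alpha=a$ and $\sigma=b$.

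\subsection{Problem formulation}

Let $G(s)=C(sI-A)^{-1}B$ be an $m\times m$ transfer matrix, with $A$ Hurwitz. We connect \eqref{eq:fope} to the zero-order-hold discretization of $\eps G$, where $\eps\in[0,1]$ is the loop gain:
\begin{equation}\label{eq:plant}
x_p=A_Tx_p^-+\eps B_Tu^-,\qquad e=Cx_p+w^-,\qquad A_T:=e^{AT},\quad B_T:=\int_0^Te^{At}B\,dt.
\end{equation}
The input $w$ is a reference or a measurement disturbance, and the sign of the feedback is absorbed in $C$. Storing $w^-$ in an extra plant state gives the form in Proposition~\ref{prop:sg}, with
\begin{equation}\label{eq:gp}
\gamma_p\le\eps\|G\|_1,\qquad\|G\|_1:=\int_0^\infty|Ce^{At}B|\,dt.
\end{equation}
The \emph{incremental gain margin} is
\[
\eps^\star(T):=\sup\{\bar\eps\in[0,1]:\text{the loop \eqref{eq:fope}, \eqref{eq:plant} is $\delta$ISS for all }\eps\in[0,\bar\eps]\}.
\]
The gain $(b+L)/(1-a)$ from \cite{BEH} gives a lower bound on $\eps^\star(T)$ of order $T$. On the other hand, the projection enforces $|u|\le L|e|$, so the ordinary small-gain theorem gives non-incremental input-to-state stability whenever $\eps L\|G\|_1<1$, for every $T$. Our goals are to find the best gain under Assumption~\ref{ass} and the true order of $\eps^\star(T)$.

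\section{Optimal gain and small-gain approach}\label{sec:gain}

\subsection{An improved incremental gain}

The proof in \cite{BEH} adds the effect of moving the point to the effect of moving the set. The next lemma shows that their squares can be added instead. It is a variant of an inequality of Moreau \cite{Moreau}, in which the second term involves the Hausdorff distance and the distances from the points to the sets.

\begin{lemma}\label{lem:pyth}
Let $X,Y$ be nonempty closed convex sets with $|\Pi_X(v)-\Pi_Y(v)|\le\rho$ for all $v$. Then, for all $x,y$,
\[
|\Pi_X(x)-\Pi_Y(y)|^2\le|x-y|^2+\rho^2.
\]
\end{lemma}

\begin{proof}
Let $p:=\Pi_X(x)$ and $q:=\Pi_Y(y)$. For $t>0$, the point $v_t:=p+t(x-p)$ satisfies $\Pi_X(v_t)=p$. Hence $\Pi_Y(v_t)=p-d_t$ with $|d_t|\le\rho$. The vectors $x-p+d_t/t$ and $y-q$ belong to the normal cones of $Y$ at $p-d_t$ and at $q$, respectively. By monotonicity of the normal cone,
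\[
(x-p+d_t/t-y+q)^\top(p-d_t-q)\ge0.
\]
Let $t\to\infty$ along a sequence on which $d_t\to d$. With $\xi:=x-y$ and $\Delta:=p-q$, we get $(\xi-\Delta)^\top(\Delta-d)\ge0$. Therefore
\[
|\xi|^2+|d|^2-|\Delta|^2=|\Delta-\xi-d|^2+2(\xi-\Delta)^\top(\Delta-d)\ge0.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:gain}
Under Assumption~\ref{ass}, any two solutions of \eqref{eq:ctrl} satisfy
\[
|\delta u(j)|\le\alpha^j|\delta u(0)|+\gamma_\star\|\delta e\|_\infty,
\]
with $\gamma_\star$ as in \eqref{eq:gstar}. Consequently, the loop with a plant as in Proposition~\ref{prop:sg} is $\delta$ISS if $\gamma_p\gamma_\star<1$.
\end{thm}

\begin{proof}
Solutions with the same input contract by the factor $\alpha$ at each step. By the triangle inequality, it is thus enough to treat $\delta u(0)=0$. Let $E:=\|\delta e\|_\infty$. Lemma~\ref{lem:pyth} gives
\[
|\delta u|^2\le(\alpha|\delta u^-|+\sigma E)^2+L^2E^2.
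\]
The number $\gamma_\star$ is the positive root of $\gamma^2=(\alpha\gamma+\sigma)^2+L^2$. By induction, $|\delta u(j)|\le\gamma_\star E$.
\end{proof}

For instance, with $\alpha=0.999$, $\sigma=0.001$ and $L=1$, the gain bound drops from $1001$ to less than $23$.

\subsection{Exactness of the small-gain threshold}

We identify $\real^2$ with $\mathbb C$.

\begin{thm}\label{thm:exact}
Let $\alpha\in(0,1)$, $\sigma\ge0$ and $L>0$. The planar controller \eqref{eq:ctrl} with
\[
f_c(u,e):=\alpha u-\im\sigma e,\qquad\cS(e):=Le+\ball
\]
satisfies Assumption~\ref{ass}. For every $\gamma_p>1/\gamma_\star$, its interconnection with the plant $e=\im\gamma_pu^-+w^-$ has an unstable sinusoidal steady state. In particular, this controller has no linear gain smaller than $\gamma_\star$.
\end{thm}

\begin{proof}
Assumption~\ref{ass} holds because $\cS$ is a translation. Let $\lambda:=\alpha+\sigma\gamma_p+\im L\gamma_p$ and $\zeta:=\lambda/|\lambda|$. The modulus $|\lambda|$ increases with $\gamma_p$ and equals one at $\gamma_p=1/\gamma_\star$, so $|\lambda|>1$. For $\eta>0$, let $(u_0,e_0)$ solve
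\[
\alpha u_0-(L+\im\sigma)e_0=(1+\eta)\im,\qquad\zeta u_0-Le_0=\im.
\]
The determinant $\zeta(L+\im\sigma)-\alpha L$ is nonzero since $\alpha<1$. Apply the input $w(j):=w_0\zeta^j$, with $w_0:=e_0-\im\gamma_pu_0$. The variable $y(j):=\zeta^{-j}u(j)$ then obeys
\[
\zeta y=L(\im\gamma_py^-+w_0)+\Pi_\ball\big(\bar\lambda y^--(L+\im\sigma)w_0\big).
\]
This recursion has the fixed point $u_0$, where the argument of $\Pi_\ball$ is $(1+\eta)\im$. Its derivative at $u_0$ is the real-linear map
\[
z\mapsto\zeta^{-1}\Big(\im L\gamma_pz+\frac{\operatorname{Re}(\bar\lambda z)}{1+\eta}\Big).
\]
At $\eta=0$, this map sends $1$ to $|\lambda|$. Its spectral radius therefore exceeds one for small $\eta>0$. By Lemma~\ref{lem:unstable}, the solution $u(j)=u_0\zeta^j$, $e(j)=e_0\zeta^{j-1}$ is unstable. A linear gain $\gamma_c<\gamma_\star$ would contradict Proposition~\ref{prop:sg} for $\gamma_p$ slightly above $1/\gamma_\star$.
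\end{proof}

\begin{remark}\label{rem:weak}
Suppose that \eqref{eq:L} is required only at $v=f_c(u,e_2)$ with $u\in\bigcup_e\cS(e)$, as in \cite{BEH}. Then, for $\sigma=0$, the gain $L/(1-\alpha)$ cannot be improved. To see this, take $f_c(u,e)=\alpha u$ with $u\in\real^2$ and $e\in\real$. Let $\operatorname{sat}$ be the saturation to $[-1,1]$, let $D>0$, let $p(e)$ be the unit vector at angle $-\operatorname{sat}(e)/D$, and put $\cS(e):=u_D+[-1,1]\,p(e)$ with $u_D:=(0,D)$. For $|y|\le1$,
\[
\Pi_{\cS(e)}\big(\alpha(u_D+y)\big)=u_D+\operatorname{sat}\big(p(e)^\top(\alpha y-(1-\alpha)u_D)\big)\,p(e),
\]
which is Lipschitz in $e$ with constant $L=1-\alpha+2/D$. A constant input $e\in[0,1]$ has the equilibrium $u_D+D\sin(e/D)\,p(e)$. Every linear gain is thus at least $1$, while $L/(1-\alpha)\to1$ as $D\to\infty$.
\end{remark}

\section{Closed-loop margin under fast sampling}\label{sec:margin}

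The plant in Theorem~\ref{thm:exact} was chosen for the purpose, and it responds fully within one sample. We now turn to the loop \eqref{eq:fope}, \eqref{eq:plant}, whose continuous-time plant is fixed and arbitrary. In this section, the constants $c_0,c_1,c_2$ may depend on $A,B,C,\mu,\omega,k,r,R$, but not on $T$, $\eps$ or the shape $K$.

\subsection{Loss of convergence}

\begin{definition}
A unit vector $\nu$ is a \emph{regular normal} of $K$, at the point $y\in\partial K$, if $y-\varrho\nu+\varrho\ball\subset K$ for some $\varrho>0$. For $m\ge2$, let $\Theta(K)\subset(0,\pi/2]$ be the set of nonzero angles between lines spanned by regular normals, and let
\[
\psi_K(T):=\min\Big\{1,\ \inf_{\theta\in\Theta(K)}\Big(\theta+\frac T\theta\Big)\Big\}.
\]
\end{definition}

A regular normal is the only outer unit normal of $K$ at $y$, and $\nu^\top y\in[r,R]$. The regular normals of a polytope are its facet normals, and every unit vector is a regular normal of a ball. We call $K$ \emph{smooth} if each boundary point has only one outer unit normal.

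\begin{lemma}\label{lem:normals}
Let $m\ge2$. Every shape $K$ is the intersection of its supporting half-spaces with regular normals. If $K$ is not a polytope, then $\inf\Theta(K)=0$. If $K$ is smooth, then $\Theta(K)$ is dense in $(0,\pi/2]$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:tech}. The next theorem is the central construction of the paper. It allows $\mu=0$, so it covers the rotation-invariant HIGS.

\begin{thm}\label{thm:unstable}
Let $m\ge2$ and $\mu\ge0$. Suppose that either
\begin{enumerate}[(a)]
\item $\det G\not\equiv0$, or
\item $K=r\ball$ and $G\not\equiv0$.
\end{enumerate}
There is $c_0\ge1$ such that the loop \eqref{eq:fope}, \eqref{eq:plant} has an unstable periodic steady state whenever
\begin{equation}\label{eq:region}
c_0\Big(\theta+\frac T\theta\Big)\le\eps\le1\qquad\text{for some }\theta\in\Theta(K).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}, and its idea is as follows. When the state grazes the boundary of $\cS(e)$, the increment $\delta u$ keeps its tangential part, while its normal part is reset to a linear function of $\delta e$. We choose an input that alternates between two such contacts, with normals $\theta$ apart and with different reset values. Each cycle shifts the tangential part by an amount of order $\theta|\delta e|$, but the two projections remove only a fraction of order $\theta^2$ of it. The controller then acts on increments as an integrator with very high gain, whose sign is selected by the input.

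\subsection{The order of the margin}

Flat faces limit this mechanism. Item (i) below is a discounted form of the known Lipschitz property of polyhedral sweeping processes \cite{DI,KV}. Item (ii) shows that \eqref{eq:region} has the right form for every planar shape. Both are proved in Appendix~\ref{app:tech}.

\begin{prop}\label{prop:poly}
Let $\mu>0$.
\begin{enumerate}[(i)]
\item If $m\ge1$ and $K$ is a polytope, then \eqref{eq:fope} is $\delta$ISS with a linear gain that does not depend on $T$.
\item If $m=2$, then \eqref{eq:fope} is $\delta$ISS with linear gain $c/\psi_K(T)$, where $c$ depends only on $\mu,\omega,k,R$.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:margin}
Let $m\ge2$ and $\mu>0$. There are $c_1,c_2>0$ such that the following hold.
\begin{enumerate}[(i)]
\item For every shape, $\eps^\star(T)\ge c_1\sqrt T$.
\item If $K=r\ball$ and $G\not\equiv0$, or if $K$ is smooth and $\det G\not\equiv0$, then
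\[
c_1\sqrt T\le\eps^\star(T)\le c_2\sqrt T.
\]
\item If $\det G\not\equiv0$, then $\inf_T\eps^\star(T)>0$ if and only if $K$ is a polytope. For any other shape, $\eps^\star(T)\to0$ as $T\to0$, and $\eps^\star(T)\le c_2\sqrt T$ along a sequence $T\to0$.
\item If $m=2$ and $\det G\not\equiv0$, then, for every shape,
\[
c_1\psi_K(T)\le\eps^\star(T)\le c_2\psi_K(T).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:gain} and $1-a^2\ge\mu T$, the controller has the linear gain $\omega/\mu+L/\sqrt{\mu T}$. Proposition~\ref{prop:sg} and \eqref{eq:gp} now give (i). The lower bounds in (iii) and (iv) follow in the same way from Proposition~\ref{prop:poly}.

Under the hypotheses of (ii), (iii) or (iv), Theorem~\ref{thm:unstable} and $\eps^\star\le1$ give $\eps^\star(T)\le c_0\psi_K(T)$. This completes (iv). For smooth $K$, Lemma~\ref{lem:normals} gives $\psi_K(T)\le2\sqrt T$, which proves (ii). If $K$ is not a polytope, take $\theta_i\to0$ in $\Theta(K)$. Then $\limsup_{T\to0}\psi_K(T)\le\theta_i$ and $\psi_K(\theta_i^2)\le2\theta_i$ for every $i$, which proves (iii).
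\end{proof}

\begin{example}[Choice of the constraint set]
Let $\mu>0$. Connecting $m$ scalar FOPEs in parallel, as is done for HIGS in \cite{Shi}, also enforces the inequality in \eqref{eq:sector}. By Proposition~\ref{prop:poly}(i), this design has a margin bounded away from zero. Projecting the same nominal dynamics on the whole sector \eqref{eq:sector} reduces the margin to order $\sqrt T$. Polygons lie between these two cases. If $m=2$, $\det G\not\equiv0$, and $K$ is the regular $M$-gon circumscribed about $r\ball$, then Theorem~\ref{thm:margin}(iv) gives a margin of exact order $1/M+\sqrt T$, uniformly in $M$ and $T$.
\end{example}

\begin{remark}
The loop is positively homogeneous, so the input in Theorem~\ref{thm:unstable} can have arbitrarily small amplitude. However, this input depends on $T$ and varies at the sampling rate. The theorem makes no claim about a fixed band-limited input.
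\end{remark}

\section{LMI approach under fast sampling}\label{sec:lmi}

Let $m=1$ and $K=[-r,r]$. For $\mu>0$, Propositions~\ref{prop:sg} and \ref{prop:poly}(i) show that $\eps^\star(T)$ is bounded away from zero. With $x_p^+:=A_Tx_p+\eps B_Tu$, the mode matrices $A_1,A_2,A_3$ of the loop send $(x_p,u)$ to
\[
(x_p^+,\,au+bCx_p^+),\qquad(x_p^+,\,k_1Cx_p^+),\qquad(x_p^+,\,k_2Cx_p^+),
\]
respectively. The test of \cite[Corollary 5.3]{BEH} requires at least that
\begin{equation}\label{eq:lmi}
Q\succ0,\qquad A_i^\top QA_i\preceq Q,\quad i\in\{1,2,3\}.
\end{equation}
Quadratic Lyapunov functions are known to be conservative for suitably constructed switched systems, see, e.g., \cite{AJ}. Here they lose a factor of order at least $T^{-1/2}$ for every plant.

\begin{prop}\label{prop:lmi}
Let $m=1$, $\mu\ge0$ and $G\not\equiv0$. There is $c_3>0$, independent of $T$ and $\eps$, such that \eqref{eq:lmi} is infeasible whenever $c_3\sqrt T\le\eps\le1$.
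\end{prop}

\begin{proof}
Suppose that $Q$ solves \eqref{eq:lmi}, and scale $V(z):=z^\top Qz$ so that $V(0,1)=1$. Put $A_0:=(A_2+A_3)/2$. The vectors $A_2z$ and $A_3z$ are $A_0z\mp(0,rCx_p^+)$, so the parallelogram law gives
\begin{equation}\label{eq:diss}
V(A_0z)+r^2(Cx_p^+)^2\le V(z).
\end{equation}
We start at $(x_p,u)=(0,1)$, iterate $A_1$ for a while, and then iterate $A_0$. All estimates below are uniform in $\eps\in(0,1]$.

In the coordinates $(\xi,u)$, with $\xi:=x_p/\eps$, the matrix $A_1$ is $I+T\mathcal F+O(T^2)$, where
\begin{equation}\label{eq:F}
\mathcal F:=\begin{bmatrix}A&B\\ \eps\omega C&-\mu I\end{bmatrix}.
\end{equation}
Let $d$ be the relative degree of $G$. Along $e^{t\mathcal F}(0,1)$, we have $C\xi=CA^{d-1}B\,t^d/d!+O(t^{d+1})$. Fix $t_0,c>0$ such that $|C\xi|\ge3c$ at time $t_0$. For small $T$, after $\lceil t_0/T\rceil$ iterations of $A_1$, the pair $(\xi,u)$ is bounded and $|C\xi|\ge2c$.

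Over a bounded time, each subsequent iteration of $A_0$ changes $\xi$ by $O(T)$. Hence there is $t_1>0$ such that $|Cx_p|\ge c\eps$ during the next $\lfloor t_1/T\rfloor$ iterations. Since $V\le1$ at the start of these iterations, summing \eqref{eq:diss} gives $r^2c^2\eps^2\lfloor t_1/T\rfloor\le1$. For large $c_3$, this contradicts $c_3\sqrt T\le\eps\le1$.
\end{proof}

\section{Conclusions}

Under a uniform Lipschitz condition on the projection, the incremental gain of \cite{BEH} can be lowered to $\gamma_\star$ and no further. For leaky FOPEs projected on a sector with $k_1\le0<k_2$ and with at least two channels, the resulting margin of order $\sqrt T$ is the true one for every nonzero plant of the form \eqref{eq:plant}. No refinement of the analysis can therefore give these controllers a guarantee that is independent of the sampling rate, whereas a polytopic shape does give one. For the scalar FOPE, it is the LMI test that deteriorates with fast sampling. We have not treated sectors with $k_1>0$ or band-limited inputs, and the exact order of the margin for general non-smooth shapes in three or more dimensions remains open.

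\appendix

\section{Proofs of auxiliary results}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:unstable}]
Choose $\rho>1$, smaller than the spectral radius of $\Phi$ and different from the modulus of every eigenvalue. Write $\xi=\xi_u+\xi_s$ along the unstable and stable subspaces of $M:=\Phi/\rho$. With $M^{-1}$ taken on the unstable subspace, define the quadratic form
\[
V(\xi):=2\sum_{i\ge1}|M^{-i}\xi_u|^2-2\sum_{i\ge0}|M^i\xi_s|^2.
\]
Then $V(M\xi)-V(\xi)=2|\xi_u|^2+2|\xi_s|^2\ge|\xi|^2$, so $V(\Phi\xi)\ge\rho^2V(\xi)+|\xi|^2$. If $\chi$ is small enough, depending only on $\Phi$, then $V(\mathcal P(\xi))\ge\rho^2V(\xi)$ on a bounded neighborhood of $0$. Every orbit that starts at a nonzero point of the unstable subspace has $V>0$ initially, and must leave this neighborhood.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:L}]
Write $p:=\Pi_{\cS(e_1)}(v)=ke_1+|e_1|y$, where $y$ maximizes $(v-p)^\top y$ over $K$. For $e_1\ne0$ this is the optimality condition of the projection, and for $e_1=0$ any maximizer will do. Put $d:=k(e_2-e_1)+(|e_2|-|e_1|)y$. Then $\Pi_{\cS(e_2)}(v+d)=p+d$. Comparing the non-expansive map $\mathrm{Id}-\Pi_{\cS(e_2)}$ at $v$ and at $v+d$ gives $|\Pi_{\cS(e_2)}(v)-p|\le|d|\le(|k|+R)|\delta e|$.
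\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normals}]
A boundary point that is nearest to some interior point has a regular normal. Points with a regular normal are therefore dense in $\partial K$. Let $K'\supset K$ be the intersection in the statement. These points lie in $\partial K'$, so $\partial K\subset\partial K'$. If $x\in K'\setminus K$, then the open segment from $0$ to $x$ lies in the interior of $K'$ and meets $\partial K$, a contradiction. Hence $K'=K$.

A shape that is not a polytope thus has infinitely many regular normals. They accumulate on the unit sphere, so $\inf\Theta(K)=0$. If $K$ is smooth, its normal map is continuous and onto the unit sphere, so the regular normals are dense in the sphere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
As in Theorem~\ref{thm:gain}, it suffices to compare two solutions with the same initial state. Let $e_1,e_2$ be their inputs, and let $E:=\|\delta e\|_\infty$.

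\proofstep{A linear recursion for polytopes:}
Let $K=\{y:Hy\le\mathbf 1\}$ be a polytope. For later use, we assume only that $r\ball\subset K\subset2R\ball$. Then $\cS(e)=\{u:Hu\le g(e)\}$, with $g(e):=kHe+|e|\mathbf 1$.

By the Karush--Kuhn--Tucker conditions, the projection of $v$ on a nonempty set $\{Hu\le g\}$ equals its projection on $\{H_\Gamma u=g_\Gamma\}$, for some possibly empty set $\Gamma$ of linearly independent rows. The pairs $(v,g)$ for which a given $\Gamma$ yields a feasible point and nonnegative multipliers form a closed polyhedral cone, on which the projection is linear. The projection is therefore continuous and piecewise linear in $(v,g)$.

For $\lambda\in[0,1]$, run the controller with $e$ and $g(e)$ replaced by $\lambda e_1+(1-\lambda)e_2$ and $\lambda g(e_1)+(1-\lambda)g(e_2)$. The constraint sets are still translates of nonnegative multiples of $K$. On a finite horizon, the state is continuous and piecewise affine in $\lambda$, so it is enough to bound its derivative with respect to $\lambda$. Except at finitely many $\lambda$, this derivative starts at zero and obeys
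\[
z=P_j(az^-+b\,\delta e)+(I-P_j)d,\qquad d:=k\,\delta e+(|e_1|-|e_2|)y.
\]
Here $P_j$ is the orthogonal projector on $\ker H_{\Gamma(j)}$, and $y(j)\in K$ satisfies $H_{\Gamma(j)}y(j)=\mathbf 1$. If $e_1(j)=e_2(j)=0$, we simply take $d(j)=0$. By linearity, the term $b\,\delta e$ contributes at most $bE/(1-a)=\omega E/\mu$ to $|z|$. It remains to bound the solution of
\begin{equation}\label{eq:z}
z=aP_jz^-+(I-P_j)d,\qquad z(0)=0,\qquad|d(j)|\le D:=2LE.
\end{equation}

\proofstep{Proof of (i):}
Meshulam's theorem \cite[Theorem 2]{Meshulam}, see also \cite[Fact 1.1]{BT}, states that any sequence generated by successive orthogonal projections on members of a finite family of affine subspaces of $\real^m$ is bounded. It follows that $|W(0)|$ is bounded uniformly over all finite compositions $W$ of these projections. Indeed, $|W(x)|\ge|W(0)|-|x|$, so compositions with unbounded $|W(0)|$ could be concatenated into an unbounded sequence. Let $\Lambda$ be this uniform bound for the family of all subspaces $v+\ker H_\Gamma$ with $v\in\{-1,1\}^m$.

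Fix $J$. The sequence $\tilde z(j):=a^{J-j}z(j)$, $0\le j\le J$, obeys \eqref{eq:z} with $a$ replaced by $1$ and with inputs $a^{J-j}d(j)\in[-D,D]^m$. For fixed projectors, $|\tilde z(J)|$ is convex in these inputs, so it is largest when all of them are vertices of the cube. Hence $|z(J)|\le\Lambda D$, and $\omega/\mu+2L\Lambda$ is a linear gain.

\proofstep{Proof of (ii):}
Let $K$ be any planar shape. By Lemma~\ref{lem:normals}, it is the intersection of countably many supporting half-planes with regular normals. The intersections $K_i$ of the first $i$ half-planes decrease to $K$. By compactness they eventually miss the circle of radius $2R$, and so they lie in $2R\ball$. Since $\Pi_{K_i}\to\Pi_K$ pointwise and these maps are non-expansive, solutions converge on every finite horizon. It is thus enough to bound \eqref{eq:z} when each $P_j$ is $I$, $0$, or $I-\nu\nu^\top$ for a regular normal $\nu$ of $K$. Put
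\[
X:=D\max\Big\{1,\ \sup_{\theta\in\Theta(K)}\frac{\sin\theta}{1-a\cos\theta}\Big\}.
\]
We claim that at each time there is a regular normal $\nu$ with $|\nu^\top z|\le D$ and $|(I-\nu\nu^\top)z|\le X$. This holds initially and after a step with $P_j=0$, and it is preserved when $P_j=I$. Now let $P_j=I-\nu'\nu'^\top$, and let $\theta\in\Theta(K)\cup\{0\}$ be the angle between the lines of $\nu$ and $\nu'$. The new state satisfies $|\nu'^\top z|\le D$ and $|P_jz|\le a(X\cos\theta+D\sin\theta)\le X$. This proves the claim, and so $|z|\le X+D$. Finally,
\[
1-a\cos\theta\ge\max\{1-a,\,1-\cos\theta\}\ge\tfrac12\big(\mu T+\theta^2/3\big),
\]
which gives $X\le D\max\{6,2/\mu\}/\psi_K(T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unstable}}\label{app:main}

We need two lemmas. The first moves the controller state without activating the projection. The second linearizes a grazing contact, and does not require $\Pi_K$ to be differentiable.

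\begin{lemma}\label{lem:free}
Let $0<b<k_2$, $u\ne0$ and $u^\top u^-\le0$. Put $e:=(u-au^-)/b$. Then $\Pi_{\cS(e')}(v')=v'$ for all $(v',e')$ near $(u,e)$.
\end{lemma}

\begin{proof}
We have
\[
b(u-k_1e)=(b+|k_1|)u+|k_1|a(-u^-),\qquad b(k_2e-u)=(k_2-b)u+k_2a(-u^-).
\]
All coefficients are nonnegative, those of $u$ are positive, and $u^\top(-u^-)\ge0$. The two vectors thus have a positive inner product, which means that $|u-ke|<r|e|$. This condition is open, and $r\ball\subset K$.
\end{proof}

\begin{lemma}\label{lem:contact}
Let $\nu$ be a regular normal of $K$ at $y$, and put $h:=\nu^\top y$ and $P:=I-\nu\nu^\top$. Let $|\bar e|=1$, $\eta\in(0,1]$ and $\bar v:=k\bar e+y+\eta\nu$. There is $c$, independent of $\eta$, such that
\[
\big|\Pi_{\cS(\bar e+\delta e)}(\bar v+\delta v)-(k\bar e+y)-P\,\delta v-\nu(k\nu+h\bar e)^\top\delta e\big|\le c\sqrt\eta\,|(\delta v,\delta e)|
\]
for all $(\delta v,\delta e)$ in a neighborhood of zero, which may depend on $\eta$.
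\end{lemma}

\begin{proof}
Let $y-\varrho\nu+\varrho\ball\subset K$ and $|z|\le\min\{\eta,\varrho\}$. Write $\Pi_K(y+\eta\nu+z)=y+\tilde z$ and $\eta':=\eta+\nu^\top z\in[0,2\eta]$. We have $\nu^\top\tilde z\le0$, and the point $y+Pz-(|z|^2/\varrho)\nu$ belongs to the inscribed ball. These two facts give, respectively,
\[
\eta'^2+|Pz-\tilde z|^2\le|\eta'\nu+Pz-\tilde z|^2\le\big(\eta'+|z|^2/\varrho\big)^2.
\]
Therefore $|\tilde z-Pz|\le\sqrt{5\eta/\varrho}\,|z|$.

For $e\ne0$, we have $\Pi_{\cS(e)}(v)=ke+|e|\,\Pi_K\big((v-ke)/|e|\big)$. Up to terms of second order, $|\bar e+\delta e|=1+\bar e^\top\delta e$, and the argument of $\Pi_K$ is $y+\eta\nu+z$ with $z=\delta v-k\,\delta e-(y+\eta\nu)\bar e^\top\delta e$. Up to the stated error, the increment of the projection is thus
\[
k\,\delta e+y\,\bar e^\top\delta e+Pz=P\,\delta v+\nu(k\nu+h\bar e)^\top\delta e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
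Assume \eqref{eq:region}, with $c_0$ large. The constants in $O(\cdot)$ depend only on $A,B,C,\mu,\omega,k,r,R$, and in particular not on $c_0$.

\proofstep{Choice of the directions:}
Since $G$ is rational and strictly proper, we can fix a real $s_0\ge1$ such that $G_0:=G(s_0)$ satisfies $(L+\omega)|G_0|\le1/3$, and such that $G_0$ is invertible in case (a) and nonzero in case (b). Take regular normals $\nu_1,\nu_2$, at points $y_1,y_2$, whose lines make the angle $\theta$. Choose signs $\varsigma_i$ such that the vectors $n_i:=\varsigma_i\nu_i$ satisfy
\[
n_2=n_1\cos\theta+p\sin\theta,\qquad|p|=1,\quad p\perp n_1.
\]
In case (a), let $g_0$ be the smallest singular value of $G_0$. In case (b), all unit vectors are regular normals, so we can arrange that $|G_0p|=|G_0|=:g_0$. In both cases, $|G_0p|\ge g_0>0$. Define
\[
q:=\frac{G_0p}{|G_0p|},\qquad h_i:=\nu_i^\top y_i,\qquad P_i:=I-n_in_i^\top,\qquad\ell_i:=kn_i+(-1)^ih_iq.
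\]
The averages $h:=(h_1+h_2)/2$ and $\ell:=(\ell_1+\ell_2)/2$ satisfy $h\in[r,R]$ and $|\ell|\le L$.

\proofstep{Choice of the period:}
Put
\[
\kappa_0:=\frac{4(s_0+\mu)}{g_0},\qquad N:=\Big\lfloor\frac{\eps\theta h}{\kappa_0T}\Big\rfloor,\qquad\tau:=NT,\qquad\kappa:=\frac{\eps\theta h}{\tau}.
\]
By \eqref{eq:region}, $\eps\theta/T\ge c_0$ and $\theta\le\eps/c_0$. For large $c_0$, we therefore have
\begin{equation}\label{eq:scales}
N\ge3,\qquad\kappa_0\le\kappa\le2\kappa_0,\qquad T\le\tau\le\frac{R}{\kappa_0c_0}\le1,\qquad\frac{\theta^2}{\tau}\le\frac{2\kappa_0}{rc_0},
\end{equation}
and also $b=\omega T<k_2$.

\proofstep{A periodic solution with two contacts:}
For $\eta\in(0,1]$, we construct a solution of period $2N$, with contact $1$ at time $0$ and contact $2$ at time $N$. At contact $i$, prescribe
\[
e=\bar e_i:=(-1)^i\varsigma_iq,\qquad u=k\bar e_i+y_i,\qquad u^-=\frac{(k-b)\bar e_i+y_i+\eta\nu_i}{a}.
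\]
Then $au^-+be=u+\eta\nu_i$, so this is a step of \eqref{eq:fope}. Moreover, $u^-\ne0$, because $a\,\nu_i^\top u^-\ge r+\eta-|k-b|>0$.

The values $u(0)$ and $u(N-1)\neq0$ are now fixed. Put $u(j):=(-1)^{N-1-j}u(N-1)$ for $2\le j\le N-1$. Since $m\ge2$, we can choose $u(1)\ne0$ orthogonal to $u(0)$ and with $u(1)^\top u(2)\le0$. Lemma~\ref{lem:free} supplies errors $e(1),\dots,e(N-1)$ that realize these transitions with the projection inactive. Fill the second half of the period in the same way.

As $A_T$ is Schur, the plant has a $2N$-periodic response $x_p$ to $u$. The input $w(j-1):=e(j)-Cx_p(j)$ makes $(x_p,u)$ a periodic solution of the closed loop.

\proofstep{The return map:}
Keep this input fixed, and measure deviations from the periodic solution by $(x,U):=(\delta x_p,\eps\,\delta u)$. For small deviations, a step without contact acts as the linear map
\[
x=A_Tx^-+B_TU^-,\qquad U=aU^-+\eps bCx.
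\]
Its matrix is $I+T\mathcal F+O(T^2)$, with $\mathcal F$ given by \eqref{eq:F}, and its $N$th power is $\mathcal E=I+\tau\mathcal F+O(\tau^2)$. Note that $\nu_i(k\nu_i+h_i\bar e_i)^\top=n_i\ell_i^\top$. By Lemma~\ref{lem:contact}, contact $i$ is approximated by a step without contact followed by
\[
J_i(x,U):=(x,\ P_iU+\eps n_i\ell_i^\top Cx).
\]
The map $\mathcal P$ from time $0$ to time $2N$ hence satisfies
\[
|\mathcal P(\xi)-\Phi\xi|\le c'\sqrt\eta\,|\xi|\quad\text{near }0,\qquad\Phi:=J_1\mathcal EJ_2\mathcal E,
\]
where $c'$ and $\Phi$ do not depend on $\eta$. We choose $\eta$ last. By Lemma~\ref{lem:unstable}, it remains to show that $\Phi$ has an eigenvalue greater than one.

\proofstep{Reduction to the tangential coordinates:}
For $z\in n_1^\perp$, define
\[
\pi(x,U):=(x,P_1U),\qquad\iota_i(x,z):=(x,\ z+\eps n_1\ell_i^\top Cx).
\]
Since $J_1=\iota_1\pi$, the map $\Psi:=\pi\mathcal EJ_2\mathcal E\iota_1$ has the same nonzero eigenvalues as $\Phi$. We have $\pi J_2=\pi+O(\theta)$ and $J_2\iota_1=\iota_2+O(\theta)$, so
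\[
\Psi=\pi J_2\iota_1+\tau\,\pi\mathcal F(\iota_1+\iota_2)+O(\tau^2+\tau\theta).
\]
From $P_1n_2=p\sin\theta$ and $P_1P_2n_1=-p\sin\theta\cos\theta$, we get
\[
\pi J_2\iota_1(x,z)=\big(x,\ z-(\sin^2\theta)\,pp^\top z+\eps(\sin\theta)\,p\,(\ell_2-\ell_1\cos\theta)^\top Cx\big).
\]
Here $\ell_2-\ell_1\cos\theta=2hq+O(\theta)$, and $\eps\theta h=\tau\kappa$. It follows that $\Psi=I+2\tau\mathcal M+O(\tau^2+\theta^2)$, where
\[
\mathcal M(x,z):=\big(Ax+\eps Bn_1\ell^\top Cx+Bz,\ \ (\eps\omega P_1+\kappa pq^\top)Cx-\mu z\big).
\]
In view of \eqref{eq:scales},
\begin{equation}\label{eq:avg}
\mathcal M=O(1),\qquad\frac{\Psi-I}{2\tau}=\mathcal M+O(1/c_0).
\end{equation}

\proofstep{An unstable eigenvalue:}
Let $W:=\eps\big(n_1\ell^\top+\omega P_1/(s_0+\mu)\big)$, so that $|G_0W|\le1/3$. A Schur complement and the identity $\det(I-XY)=\det(I-YX)$ give
\[
\det(s_0I-\mathcal M)=(s_0+\mu)^{m-1}\det(s_0I-A)\,\det(I-G_0W)\Big(1-\frac{\kappa\,q^\top(I-G_0W)^{-1}G_0p}{s_0+\mu}\Big).
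\]
We have $\det(s_0I-A)>0$ because $A$ is Hurwitz, and $\det(I-G_0W)\ge(2/3)^m$. Furthermore, $|(I-G_0W)^{-1}-I|\le1/2$ and $G_0p=|G_0p|\,q$, so $q^\top(I-G_0W)^{-1}G_0p\ge g_0/2$. Since $\kappa\ge\kappa_0$, the last factor is at most $-1$. Thus
\[
\det(s_0I-\mathcal M)\le-(2/3)^m\det(s_0I-A)<0,
\]
and this bound does not depend on $c_0$, $\theta$, $T$, $\eps$ or $K$. By \eqref{eq:avg}, for large $c_0$ the monic characteristic polynomial of $(\Psi-I)/(2\tau)$ is also negative at $s_0$, so it has a real root greater than $s_0$. Hence $\Psi$, and with it $\Phi$, has a real eigenvalue greater than $1+2\tau s_0$.
\end{proof}

\end{document}
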